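\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Conditional Entropy and the Redundancy of Linear Codes that Serve Bounded Independent Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many redundant servers does a linear code need so that a random demand for $k$ data objects lies in its service rate region? We answer this question for independent request rates bounded by a constant. The answer holds up to a constant factor, an additive term polylogarithmic in $k$, and an arbitrarily small fixed change in server capacity. For servers of unit capacity, take thresholds $x\ge y$ with $x+y\ge2$, and consider the sets of objects requested at rates at least $x$ and at least $y$. The optimal redundancy is governed by the largest value of the expected size of the first set plus its conditional entropy given the second. No change in capacity is needed when the rates lie in a fixed finite set in which no two values, equal or not, sum to $2$.

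The lower bound holds for all generator matrices over all finite fields, and the upper bound uses systematic $0$--$1$ matrices. In particular, suppose that each object has a fixed rate $h>1$ with probability $\tau$, and a fixed rate $\beta<1$ otherwise. As $k\to\infty$, the optimal storage overhead is $\Theta(\tau)$ if $h+\beta<2$ and $\Theta(\tau\log(e/\tau))$ if $h+\beta>2$. Our main tool is a sphere-packing bound that does not involve the field size: for fixed $h+\beta>2$, the number of subsets that can be served at rate $h$, with the remaining objects at rate $\beta$, is at most exponential in the redundancy.
\end{abstract}

\section{Introduction}

A distributed storage system is laid out before its users decide what to read. When a data object becomes popular, or \emph{hot}, its requests may exceed the capacity of the server that holds it. Replication solves this problem only if every object that might become hot has a spare copy. With coding, many objects can share the same redundant servers, but each coded read places load on several servers at once.

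The \emph{service rate region} (SRR) captures this tradeoff. It is the set of request-rate vectors that a coded system can support. Akta\c{s} \textit{et al.} \cite{Aktas} identified two main problems: to find the SRR of a given code, and to find the least storage with which a given range of demands can be served.

On the first problem, Alfarano \textit{et al.} \cite{Alfarano} bounded the SRR in terms of the dual distance. Ly and Soljanin \cite{Ly} showed that, for systematic codes, the resulting bound on the rate of one object is attained when the minimum-weight dual codewords support a $2$-design. Yadav, Choudhary and Bhaintwal \cite{YCB} bounded the aggregate rate of an arbitrary subset of $t$ objects, for any generator matrix, and obtained equality in the systematic case from $(t+1)$-designs. They also observed that their bound can be reversed, so that a target aggregate rate constrains the parameters of the code \cite[Remark 5]{YCB}.

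On the second problem, Kazemi \textit{et al.} \cite{Kazemi} studied target regions defined by aggregate rates. They gave lower bounds on the number of servers and found the optimum for two objects. K{\i}l{\i}\c{c} \textit{et al.} \cite{Kilic} studied the number of servers and the field size needed to serve a prescribed set of demands. Random demands were considered in \cite{ABSW,AS}, for particular storage designs with several objects per node. The demands in \cite{AS} are independent, and include scaled Bernoulli variables. We know of no published result that gives the order of the optimal redundancy for such demands over all linear codes.

Our starting point is the aggregate bound of \cite{YCB}. Instead of asking how much service one subset can receive, we ask \emph{how many} subsets can receive a given amount. This is the question that random demands raise, since a code must then serve most hot sets but may fail on any particular one. We answer it by giving each server a weight that reflects how often objects are hot, applying a weighted aggregate bound, shortening the code, and repeating.

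The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and attaches an entropy-like quantity $\cE_s$ to every vector of independent demands. In Section \ref{sec:bounds}, we consider an $[n,k]$ code, a hot rate $h$, and a background rate $\beta\le1$ with $h+\beta\ge2+\gamma$, where $0<\gamma\le1$. We show that at most $\exp(10(n-k)/\gamma^2)$ hot sets can be served (Theorem \ref{thm:count}). We deduce that, for fixed $\eta>0$, serving an independent demand with probability at least $1/2$ requires
\[
n-k\ \ge\ \Omega(\cE_{2+\eta})-O(\log k)
\]
(Theorem \ref{thm:lower}). Neither result assumes systematic encoding or a bound on the field size. In Section \ref{sec:codes}, we show that independent demands bounded by a constant can be served with probability at least $1-1/k$ by a code with
\[
n-k\ \le\ O(\cE_{2-\eta})+(\log k)^{O(1)}
\]
(Theorem \ref{thm:upper}). In Section \ref{sec:app}, we show that $\cE_{2-\eta}=\cE_{2+\eta}$ for small $\eta$ when the demands have finitely many levels, no two of which (equal or not) sum to $2$. For two levels, this yields a transition at $h+\beta=2$. Below it, the redundancy is proportional to the \emph{number} of hot objects. Above it, the code must also pay for the \emph{entropy} of their locations. Finally, we determine, up to a constant factor, the redundancy needed to cover a region whose aggregate rates are a fixed multiple $h>2$ of a matroid rank function (Theorem \ref{thm:matroid}).

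\section{Preliminaries and Notation}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. The indicator vector of a set $I$ is $\one_I$, and for weights $\omega_j$ we put $\omega(Z)=\sum_{j\in Z}\omega_j$.

A \emph{generator matrix} is a $k\times n$ matrix $G$ of rank $k$ over a finite field $\F_q$. We denote its columns by $G^{(1)},\dots,G^{(n)}$ and allow zero columns. Its \emph{redundancy} is $r=n-k$, and its \emph{storage overhead} is $r/k$. It is \emph{systematic} if its first $k$ columns are the standard basis vectors $\be_1,\dots,\be_k$. The data objects form a vector $\mathbf u=(u_1,\dots,u_k)$, and server $j$ stores $\mathbf uG^{(j)}$.

A set $R\subseteq[n]$ is a \emph{recovery set} for $u_i$ if the columns indexed by $R$ span a space containing $\be_i$. Let $\mathcal R_i$ be the family of inclusion-minimal recovery sets for $u_i$. A set of servers is \emph{dependent} if its columns are linearly dependent.

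\begin{definition}[\cite{Aktas}]
A vector $\bl\in\mathbb R_{\ge0}^k$ is \emph{achievable} if there are numbers $\lambda_{i,R}\ge0$, for $i\in[k]$ and $R\in\mathcal R_i$, such that
\begin{equation}\label{eq:srr}
\sum_{R\in\mathcal R_i}\lambda_{i,R}=\lambda_i\quad(i\in[k]),
\qquad
\sum_{i=1}^k\ \sum_{R\in\mathcal R_i:\,j\in R}\lambda_{i,R}\le1\quad(j\in[n]).
\end{equation}
The set $\Lambda(G)$ of achievable vectors is the \emph{service rate region} of $G$.
\end{definition}

The region $\Lambda(G)$ is convex and is closed under decreasing coordinates. Every recovery set contains a minimal one. Hence, to prove that $\bl$ is achievable, it suffices to give a randomized recovery procedure under which every server is read at expected rate at most $1$.

For $0\le\tau\le\sigma$, put $\phi(\tau,\sigma)=\tau\ln(e\sigma/\tau)$, with $\phi(0,\sigma)=0$. On this domain, $\phi$ is nondecreasing in each variable.

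\begin{definition}
Let $\lambda_1,\dots,\lambda_k$ be independent nonnegative random variables, not necessarily identically distributed. For real numbers $x\ge y$ and $s$, define
\[
\cE(x,y)=\sum_{i=1}^k\phi\bigl(\Pr[\lambda_i\ge x],\,\Pr[\lambda_i\ge y]\bigr),
\qquad
\cE_s=\sup\{\cE(x,y)\mid x\ge y,\ x+y\ge s\}.
\]
\end{definition}

To interpret this quantity, let $I=\{i\mid\lambda_i\ge x\}$ and $Y=\{i\mid\lambda_i\ge y\}$. The entropy of a Bernoulli variable of mean $p$, in nats, lies between $p\ln(1/p)$ and $p\ln(e/p)$. Therefore
\[
\cE(x,y)\ \le\ \E|I|+H(I\mid Y)\ \le\ 2\,\cE(x,y).
\]

For a random demand $\bl$, let $r_q(\bl)$ be the least redundancy of a generator matrix $G$ over $\F_q$ with $\Pr[\bl\in\Lambda(G)]\ge1/2$. The matrix may depend on the distribution of $\bl$, whereas the allocation in \eqref{eq:srr} may depend on its value. When the demand is random, we assume $k\ge2$ and write $L=\ln(ek)$.

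\section{Bounds on the Number of Servable Subsets of Data Objects}\label{sec:bounds}

In this section, we bound the number of hot sets that a code can serve, and then derive a lower bound on $r_q(\bl)$. Throughout, $G$ is an arbitrary generator matrix of redundancy $r$. We begin with an elementary bound on aggregate rates.

\begin{lemma}\label{lem:singleton}
If $\bl\in\Lambda(G)$ and $I\subseteq[k]$, then $\sum_{i\in I}\lambda_i\le|I|+r$.
\end{lemma}
\begin{proof}
Complete $\{\be_i\mid i\in I\}$ to a basis of $\F_q^k$ with $k-|I|$ columns of $G$. The span of these columns contains no $\be_i$ with $i\in I$. Hence every recovery set for an object in $I$ uses one of the other $|I|+r$ servers, each of which has capacity $1$.
\end{proof}

The next lemma is a weighted form of Lemma 3 and Theorem 1 of \cite{YCB}, where every server has weight $1$.

\begin{lemma}\label{lem:aggregate}
Give the servers weights $\omega_j\ge0$. Let $\bl\in\Lambda(G)$ and $I=\{i\mid\lambda_i>1\}$. For $i\in[k]$, let $\mathcal O_i$ be a member of $\mathcal R_i$ of least weight, and put $a_i=\omega(\mathcal O_i)$. For $i\in I$, the family $\mathcal R_i\setminus\{\mathcal O_i\}$ is nonempty; let $b_i\ge a_i$ be the least weight of its members. Then
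\begin{equation}\label{eq:aggregate}
\sum_{i\notin I}\lambda_ia_i+\sum_{i\in I}\bigl(a_i+(\lambda_i-1)b_i\bigr)\le\omega([n]).
\end{equation}
Moreover, for each $i\in I$, there is a dependent set of weight at most $a_i+b_i$.
\end{lemma}
\begin{proof}
A recovery set is nonempty, so it carries rate at most $1$. Thus an object $i\in I$ sends rate at least $\lambda_i-1>0$ to sets other than $\mathcal O_i$. Multiplying the capacity constraint of server $j$ by $\omega_j$ and summing over $j$ gives $\sum_{i,R}\lambda_{i,R}\,\omega(R)\le\omega([n])$, and \eqref{eq:aggregate} follows. Two distinct members of $\mathcal R_i$ express $\be_i$ as linear combinations of columns with different supports. Their union is therefore dependent.
\end{proof}

Shortening a code on a dependent set lowers its redundancy. This step is familiar from the locality bound of Gopalan \textit{et al.} \cite{GHSY}. Shortening also destroys some objects, and we need to control which ones. The following lemma does so by transferring weights from objects to servers.

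\begin{lemma}\label{lem:shorten}
Give the objects weights $\pi_i\ge0$, and let $\pi_{\max}$ be the largest. There are server weights $\omega_j\ge0$ with $\omega([n])=\pi([k])+r\pi_{\max}$ and the following properties.
\begin{enumerate}
\item[(a)] Every recovery set for $u_i$ has weight at least $\pi_i$.
\item[(b)] For every dependent set $Z$, there are a set $D\subseteq[k]$ with $\pi(D)\le\omega(Z)$ and a generator matrix $G'$ for the objects in $[k]\setminus D$, of redundancy at most $r-1$, such that the restriction to $[k]\setminus D$ of every $\bl\in\Lambda(G)$ lies in $\Lambda(G')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Relabel the objects so that $\pi_1\ge\dots\ge\pi_k$. Put $\pi_{k+1}=0$ and $U_m=\langle\be_1,\dots,\be_m\rangle$. Choose servers $s_k,s_{k-1},\dots,s_1$, in this order, so that
\[
\be_1,\dots,\be_m,\ G^{(s_{m+1})},\dots,G^{(s_k)}
\]
is a basis for every $0\le m\le k$. This is possible because deleting $\be_m$ from such a basis leaves vectors spanning a hyperplane, and some column of $G$ lies outside it. Put $\omega_{s_m}=\pi_m$, and give each of the other $r$ servers weight $\pi_1$. The total weight is as stated.

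Let $Z$ be any set of servers, let $W$ be the span of its columns, and put
\[
D=\{i\in[k]\mid \be_i\in W+U_{i-1}\}.
\]
Then $|D\cap[m]|=m-\dim(W+U_m)+\dim W=\dim(W\cap U_m)$. The columns indexed by $Z\cap\{s_{m+1},\dots,s_k\}$ span a subspace of $W$ that meets $U_m$ only in $0$. Hence
\[
|D\cap[m]|\le|Z\setminus\{s_{m+1},\dots,s_k\}|.
\]
Multiplying by $\pi_m-\pi_{m+1}$ and summing over $m\in[k]$ gives $\pi(D)\le\omega(Z)$. If $Z$ is a recovery set for $u_i$, then $i\in D$, which proves (a).

Now let $Z$ be dependent. The images of the vectors $\be_i$ with $i\notin D$ form a basis of $\F_q^k/W$. Let $G'$ consist of the images of the columns outside $Z$, written in this basis. It has full row rank, and its redundancy is
\[
(n-|Z|)-(k-\dim W)\le r-1.
\]
If $i\notin D$ and $R$ recovers $u_i$ in $G$, then $R\setminus Z$ recovers $u_i$ in $G'$. Thus every allocation for $G$ induces one for $G'$, which proves (b).
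\end{proof}

We can now prove the counting bound.

\begin{theorem}\label{thm:count}
Let $0\le\beta\le1$, $0<\gamma\le1$ and $h+\beta\ge2+\gamma$. Let $G$ be a generator matrix of redundancy $r$ over any finite field, and let $Y\subseteq[k]$. Call a set $I\subseteq Y$ \emph{servable} if $h\one_I+\beta\one_{Y\setminus I}\in\Lambda(G)$. Then every servable set has at most $r/\gamma$ elements, and the number of servable sets is at most
\[
\exp(10r/\gamma^2).
\]
\end{theorem}
\begin{proof}
By decreasing $h$, we may assume that $h=2-\beta+\gamma$. Since $h-1\ge\gamma$, the first assertion follows from Lemma \ref{lem:singleton}.

Put $\delta=\gamma^2/8$, and let $\mathcal F$ be the family of servable sets of size $t$. We prove that
\begin{equation}\label{eq:induction}
|\mathcal F|\le\frac{(r/\delta)^t}{t!}\left(\frac6\gamma\right)^r
\end{equation}
for all $G$ and $Y$, by induction on $t+r$. This is clear if $t=0$ (with $0^0=1$) or if $\mathcal F$ is empty. Otherwise, $r\ge\gamma t>0$. Let $\pi_i$ be the fraction of the members of $\mathcal F$ that contain $i$, so that $\pi([k])=\pi(Y)=t$.

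\emph{Case 1: $\pi_{\max}\ge\delta t/r$.} Take $i$ with $\pi_i=\pi_{\max}$. Deleting $i$ from the members of $\mathcal F$ that contain it gives at least $(\delta t/r)|\mathcal F|$ distinct servable sets of size $t-1$. The induction hypothesis gives \eqref{eq:induction}.

\emph{Case 2: $\pi_{\max}<\delta t/r$.} Take the server weights of Lemma \ref{lem:shorten}. Then $\omega([n])\le(1+\delta)t$ and $\pi_{\max}\le\delta/\gamma$. Fix $I\in\mathcal F$ and apply Lemma \ref{lem:aggregate} to $h\one_I+\beta\one_{Y\setminus I}$. Since $a_i\ge\pi_i$ by Lemma \ref{lem:shorten}(a), we obtain
\[
\sum_{i\in I}\bigl(a_i+(h-1)b_i\bigr)
\le(1+\delta)t-\beta\bigl(t-\pi(I)\bigr)
\le t\Bigl(1-\beta+\delta+\frac\delta\gamma\Bigr)
\le t\Bigl(1-\beta+\frac\gamma4\Bigr).
\]
Put $\kappa=1-\beta+\gamma/2$, and note that $0<\kappa\le\min\{h-1,\,h/2,\,3/2\}$. As $b_i\ge a_i$,
\[
a_i+(h-1)b_i-\kappa(a_i+b_i)=(1-\kappa)a_i+(h-1-\kappa)b_i\ge(h-2\kappa)a_i\ge0.
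\]
Hence some $i\in I$ satisfies
\[
a_i+b_i\le\frac{\kappa-\gamma/4}{\kappa}\le1-\frac\gamma6.
\]
By Lemma \ref{lem:aggregate}, there is a dependent set $Z$ with $\omega(Z)\le1-\gamma/6$. Let $D$ and $G'$ be as in Lemma \ref{lem:shorten}(b). The fraction of the members of $\mathcal F$ that meet $D$ is at most $\pi(D)\le1-\gamma/6$. The other members number at least $(\gamma/6)|\mathcal F|$, and they are servable for $G'$ and $Y\setminus D$. Since $G'$ has redundancy at most $r-1$, the induction hypothesis again gives \eqref{eq:induction}.

Summing \eqref{eq:induction} over $t$ bounds the number of servable sets by $e^{8r/\gamma^2}(6/\gamma)^r$. The theorem follows because $\ln(6/\gamma)\le2/\gamma^2$ for $0<\gamma\le1$.
\end{proof}

\begin{remark}
Both the exponential growth and the threshold $2$ are best possible. A systematic binary Hamming code of redundancy $r$ serves each of its $2^r-r-1$ objects at rate $3$ \cite{Ly}. On the other hand, if $h+\beta=2$, a single parity check makes all $k$ singletons servable. The hot object is read directly at rate $1$, and from all the other servers at rate $1-\beta$.
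\end{remark}

\begin{remark}
For systematic $G$, $\beta=0$ and $h>2$, the classical sphere-packing argument gives the bound $q^r$. Indeed, suppose that $I\ne I'$ are servable and that $\one_I-\one_{I'}\in\F_q^n$ is a codeword. Every recovery set for an object in $I\triangle I'$ must meet the support $I\triangle I'$ of this codeword. So $h|I\setminus I'|$ and $h|I'\setminus I|$ are both at most $|I\triangle I'|$, which is impossible. Thus servable sets have distinct syndromes. Theorem \ref{thm:count} replaces $q$ by a constant that depends only on the rates.
\end{remark}

In the following theorem, we apply Theorem \ref{thm:count} with a random set $Y$. The demands need not be bounded.

\begin{theorem}\label{thm:lower}
Let $\lambda_1,\dots,\lambda_k$ be independent, and let $0<\eta\le1$. For every $q$,
\[
r_q(\bl)\ \ge\ \frac{\eta^2}{88}\bigl(\cE_{2+\eta}-17L\bigr).
\]
\end{theorem}
\begin{proof}
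Let $G$ have redundancy $r$, and suppose that the event $A=\{\bl\in\Lambda(G)\}$ has probability at least $1/2$. Fix $x\ge y$ with $x+y\ge2+\eta$, and put
\[
\gamma=\eta/2,\qquad\beta=\min\{1,\max\{y,0\}\},\qquad h=2-\beta+\gamma.
\]
If $y\le1$, then $x\ge2+\eta-\beta\ge h$. If $y>1$, then $x\ge1+\eta/2=h$. Let $I=\{i\mid\lambda_i\ge x\}$ and $Y=\{i\mid\lambda_i\ge y\}$. Then $\bl\ge h\one_I+\beta\one_{Y\setminus I}$, so on $A$ the set $I$ is servable for $G$ and $Y$.

Write $\tau_i=\Pr[\lambda_i\ge x]$ and $\sigma_i=\Pr[\lambda_i\ge y]$, and put $w_i=\ln(e\sigma_i/\tau_i)$ whenever $\tau_i>0$. By independence, every possible value $J$ of $I$ satisfies
\[
\Pr[I=J\mid Y]\le\prod_{i\in J}\frac{\tau_i}{\sigma_i}=e^{|J|-w(J)}.
\]
Conditioning on $Y$ and using both assertions of Theorem \ref{thm:count}, we get
\begin{equation}\label{eq:moment}
\E\bigl[e^{w(I)}\one_A\bigr]\le e^{r/\gamma}\,e^{10r/\gamma^2}\le e^{44r/\eta^2}.
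\end{equation}

Let $X=\sum_{i\in I}\min\{w_i,L\}$. Since $\tau_i(w_i-L)\le\tau_i\ln\frac1{k\tau_i}\le\frac1k$, we have $\E X\ge\cE(x,y)-1$. Moreover, $X$ is a sum of independent variables in $[0,L]$, so its variance is at most $L\,\E X$. If $\E X\ge16L$, Chebyshev's inequality gives $\Pr[X<\E X/2]\le1/4$. The left side of \eqref{eq:moment} is then at least $\frac14e^{\E X/2}$, and so $\E X\le88r/\eta^2+3$. Whether or not $\E X\ge16L$, it follows that
\[
\cE(x,y)\le88r/\eta^2+17L.
\]
Taking the supremum over $x$ and $y$ completes the proof.
\end{proof}

\section{Codes for Bounded Independent Demands}\label{sec:codes}

In this section, we construct codes whose redundancy is governed by $\cE_{2-\eta}$. The building block serves a few symbols at a high rate while reading every symbol at a low rate. It rests on standard expander arguments. The use of unique neighbours goes back to Sipser and Spielman \cite{SS}, and the enlargement of the requested set follows the analysis of linear programming decoding by Feldman \textit{et al.} \cite{Feldman}. Expanders were applied to batch codes in \cite{IKOS}. We prove the version that we need.

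\begin{lemma}\label{lem:expander}
Let $1\le t\le N$ be integers, and let $h\ge1$ and $0<\varepsilon\le1$. There is a list of
\[
O\bigl((h/\varepsilon)^2\,t\ln(eN/t)\bigr)
\]
subset sums of symbols $z_1,\dots,z_N$ with the following property over every field. Any set of at most $t$ symbols can be recovered, each at rate up to $h$, while reading each listed sum at rate at most $1$ and each symbol at rate at most $\varepsilon$. The implied constant is absolute.
\end{lemma}
\begin{proof}
Put $m=\lceil\ln(N/t)\rceil+2$, $c=\lceil2h/\varepsilon\rceil+4$ and $\Delta=cm$. Form $\Delta$ groups of $15ct$ sums, for a total of $15c^2tm$ sums. Independently for each symbol and each group, add the symbol to one uniformly random sum of the group. For $J\subseteq[N]$, let $\Gamma(J)$ be the set of sums involving a symbol of $J$. We claim that, with positive probability,
\begin{equation}\label{eq:expansion}
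|\Gamma(J)|>(\Delta-m)|J|\qquad\text{whenever }1\le|J|\le2t.
\end{equation}
Let $|J|=s\le2t$, and reveal its $s\Delta$ choices one at a time. Each repeats an earlier choice with conditional probability at most $s/(15ct)$. Failure of \eqref{eq:expansion} requires at least $sm$ repetitions. Since $2e^2<15$, the probability that some set of size $s$ fails is at most
\[
\binom Ns\binom{s\Delta}{sm}\Bigl(\frac s{15ct}\Bigr)^{sm}
\le\Bigl(\frac{eN}s\Bigr)^s\Bigl(\frac s{2et}\Bigr)^{sm}
\le\Bigl(\frac{eN}{2t}\,e^{-m}\Bigr)^s\le(2e)^{-s}.
\]
These bounds sum to less than $1$. Fix a list satisfying \eqref{eq:expansion}.

Let $J$ initially be the requested set. As long as some $j\notin J$ has $|\Gamma(j)\cap\Gamma(J)|\ge2m$, add it to $J$. After $t$ additions, we would have $|J|\le2t$ and $|\Gamma(J)|\le\Delta|J|-2mt\le(\Delta-m)|J|$, contrary to \eqref{eq:expansion}. So the process stops with $|J|<2t$, and each symbol outside $J$ occurs in fewer than $2m$ sums of $\Gamma(J)$.

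For nonempty $J'\subseteq J$, the number of sums involving exactly one symbol of $J'$ is at least $2|\Gamma(J')|-\Delta|J'|>(\Delta-2m)|J'|$. Hence some symbol of $J'$ occurs in more than $\Delta-2m$ such sums. Removing such symbols one by one, and reversing the order, we can write $J=\{j_1,\dots,j_p\}$ so that each set
\[
P_v=\Gamma(j_v)\setminus\Gamma(\{j_1,\dots,j_{v-1}\})
\]
has more than $\Delta-2m$ elements. The sets $P_v$ partition $\Gamma(J)$.

Answer a request for a symbol outside $J$ by reading that symbol. Answer a request for $z_{j_v}$ by reading a uniformly random sum in $P_v$, requesting its other terms, and subtracting them. These terms lie outside $J$ or come later in the order, so the procedure terminates.

Put $\rho=\varepsilon/(2m)$. We show by induction on $v$ that each sum in $P_v$ is read at rate at most $\rho$. Requests for $z_{j_v}$ arrive from outside at rate at most $h$. They also arise from the fewer than $2m$ sums in $\Gamma(j_v)\setminus P_v$, all of which lie in earlier sets $P_{v'}$. Each sum in $P_v$ is therefore read at rate at most
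\[
\frac{h+2m\rho}{\Delta-2m}\le\rho,
\]
since $\rho(\Delta-4m)=\varepsilon(c-4)/2\ge h$. Finally, the symbols in $J$ are never read, and every other symbol is read at rate at most $2m\rho=\varepsilon$.
\end{proof}

Applied directly to the objects, Lemma \ref{lem:expander} pays for locating each hot object among all $k$ objects, which is often too much. We apply it instead to sums over blocks of objects. An object of demand $x$ can take about one unit of service from its own server. It can take the remaining $x-1$ units from a block sum, provided that the other objects in the block have demand below about $2-x$. Thus a hot object only has to be separated from the objects above this second threshold. We separate them by repeated halving, as in tree algorithms for collision resolution \cite{Capetanakis}.

\begin{theorem}\label{thm:upper}
For $h\ge1$ and $0<\eta\le1$, there is a constant $C=C(h,\eta)$ with the following property. Let $\lambda_1,\dots,\lambda_k$ be independent, with values in $[0,h]$. Then there is a systematic $0$--$1$ matrix $G$ with
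\[
n-k\ \le\ C\,\cE_{2-\eta}+C L^{C}
\]
such that $\Pr[\bl\in\Lambda(G)]\ge1-1/k$ over every finite field.
\end{theorem}
\begin{proof}
In this proof, implied constants depend only on $h$ and $\eta$. Put $\xi=\eta/3$. The \emph{levels} are the numbers $1-\xi,\,1,\,1+\xi,\dots$ that do not exceed $h$. Let $Q$ be their number. Call object $i$ \emph{hot} if $\lambda_i\ge1-\xi$. A hot object has a unique level $x$ with $x\le\lambda_i<x+\xi$. For each level $x$, put $x'=2-\eta-x$, and note that $x'<1-\xi\le x$.

\emph{Step 1: Classes.} For $p\in[0,1]$, let $\widehat p$ be the least number of the form $2^{-j}$, $j\ge0$, that is at least $\max\{p,1/k\}$. Put $\tau_{i,x}=\Pr[\lambda_i\ge x]$ and $\sigma_{i,x}=\Pr[\lambda_i\ge x']$. Partition the objects into classes according to the list of pairs $(\widehat\tau_{i,x},\widehat\sigma_{i,x})$, taken over all levels. There are $O(L^{2Q})$ classes, and we encode them separately.

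If $\tau_{i,x}\ge1/k$, rounding at most doubles both probabilities, and hence at most doubles $\phi$. Otherwise, $\phi(\widehat\tau_{i,x},\widehat\sigma_{i,x})\le2L/k$. Thus, for every level $x$,
\begin{equation}\label{eq:round}
\sum_{i=1}^k\phi(\widehat\tau_{i,x},\widehat\sigma_{i,x})\le2\cE(x,x')+2L\le2\cE_{2-\eta}+2L.
\end{equation}

\emph{Step 2: The code.} Store each object on its own server. Fix a class of $k'$ objects, and order it once and for all. For each integer $d\ge0$, cut the class into consecutive \emph{blocks} of length $2^d$, the last of which may be shorter. Any two blocks are nested or disjoint.

Fix a level $x$, and let $(\tau,\sigma)$ be the rounded pair of the class at this level. For $0\le\ell\le\log_2(1/\sigma)$, the \emph{blocks of scale $\ell$} are those obtained with length $2^{-\ell}/\sigma$. Their number is $N_\ell=\lceil2^\ell\sigma k'\rceil$. Put $g=\ln(Qk^3)$ and
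\[
t_\ell=\min\bigl\{N_\ell,\ \lceil2^{3-\ell}\tau k'+2g\rceil\bigr\},
\qquad
\varepsilon_\ell=\frac{\xi}{2Q(\ell+1)^2}.
\]
Apply Lemma \ref{lem:expander} with parameters $N_\ell,t_\ell,h,\varepsilon_\ell$, taking as symbols the sums of the objects in the blocks of scale $\ell$. Store each sum of the resulting list on a new server. The block sums themselves are not stored: one is read by reading all the objects in its block. Do this for every class, level and scale. Each new server stores a sum of distinct objects, so $G$ is a $0$--$1$ matrix.

\emph{Step 3: The redundancy.} We have $N_\ell/t_\ell\le k$. We also have $N_\ell/t_\ell\le2\cdot4^\ell\sigma/\tau$, because either $t_\ell=N_\ell$ or $t_\ell\ge\max\{1,2^{3-\ell}\tau k'\}$. Hence
\[
t_\ell\ln(eN_\ell/t_\ell)\le2^{3-\ell}\tau k'\ln(2e\,4^\ell\sigma/\tau)+(2g+1)L.
\]
Since $(h/\varepsilon_\ell)^2=O((\ell+1)^4)$ and $\ell\le\log_2k$, one class and one level use
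\[
\sum_\ell O\bigl((\ell+1)^5\,2^{-\ell}\,k'\phi(\tau,\sigma)+(\ell+1)^4L^2\bigr)=O\bigl(k'\phi(\tau,\sigma)+L^7\bigr)
\]
new servers. By \eqref{eq:round}, the total redundancy is $O(\cE_{2-\eta}+L^{2Q+7})$.

\emph{Step 4: Assigning blocks to hot objects.} Let $i$ be a hot object of level $x$. Among the scales for its class and level, take the least one at which the block containing $i$ has no other object of demand at least $x'$. Call this block $B_i$. It exists because the blocks of the last scale are singletons. Since $x'<1-\xi$, the only hot object in $B_i$ is $i$. Blocks are nested or disjoint, so the blocks $B_i$ are pairwise disjoint, even across different levels.

Fix a class and a level $x$, and let $X_\ell$ count its hot objects of level $x$ that are assigned to scale $\ell$. Let $S_0$ count its objects of demand at least $x$. For $\ell\ge1$, let $S_\ell$ count the blocks of scale $\ell-1$ that contain an object of demand at least $x$ and another of demand at least $x'$. A block of scale $\ell-1$ contains at most two blocks of scale $\ell$. By the minimality of the assigned scale,
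\[
X_\ell\le\min\{N_\ell,\,2S_\ell\}\qquad\text{for every }\ell\ge0.
\]
Each $S_\ell$ is a sum of independent indicators. We have $\E S_0\le\tau k'$, and a union bound over ordered pairs in a block gives
\[
\E S_\ell\le k'\cdot\frac{2^{1-\ell}}{\sigma}\cdot\tau\sigma=2^{1-\ell}\tau k'\qquad(\ell\ge1).
\]
Since $\E e^{S_\ell}\le e^{2\E S_\ell}$, Markov's inequality yields $\Pr[S_\ell\ge2^{2-\ell}\tau k'+g]\le e^{-g}$. There are at most $k\cdot Q\cdot(1+\log_2k)\le Qk^2$ choices of class, level and scale. Therefore, with probability at least $1-1/k$, we have $X_\ell\le t_\ell$ for all of them. Assume that this event occurs.

\emph{Step 5: The allocation.} Serve every object that is not hot from its own server. Serve a hot object $i$ of level $x$ from its own server at rate $1-\xi$. Its remaining rate $\lambda_i-1+\xi$ is at most $h$, and is less than $x-1+2\xi$. Serve this remainder by recovering the sum over $B_i$ as in Lemma \ref{lem:expander}, and subtracting the other objects of $B_i$, which are read from their own servers. The lemma applies because $X_\ell\le t_\ell$.

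Every new server is read at rate at most $1$. The procedures of Lemma \ref{lem:expander} together read a systematic server at rate at most $Q\sum_{\ell\ge0}\varepsilon_\ell\le\xi$. It remains to bound the other reads of a systematic server $j$. Their rate is at most $1-\xi$ if $j$ is hot or lies in no assigned block. Otherwise, $j$ lies in exactly one assigned block $B_i$. If $i$ has level $x$, the rate is less than
\[
x'+(x-1+2\xi)=1-\xi.
\]
No server is overloaded, so $\bl\in\Lambda(G)$.
\end{proof}

\begin{remark}\label{rem:slack}
Put $\theta=(2+\eta)/(2-\eta)$. The quantity $\cE_{2-\eta}$ for $\bl$ equals $\cE_{2+\eta}$ for $\theta\bl$. By Theorem \ref{thm:lower}, the code of Theorem \ref{thm:upper} therefore has redundancy $O\bigl(r_q(\theta\bl)+L^{C}\bigr)$ for every $q$, with constants depending only on $h$ and $\eta$. Apart from the polylogarithmic term, it is within a constant factor of the best linear code over any finite field on servers of capacity $1/\theta$. The number $\theta$ can be fixed arbitrarily close to $1$.
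\end{remark}

\section{Applications: Demands for which the Bounds Match}\label{sec:app}

In this section, we present families of demands whose optimal redundancy is determined without any change in server capacity.

\begin{corollary}\label{cor:levels}
Let $V\subset\mathbb R_{\ge0}$ be a finite set such that $v+v'\ne2$ for all $v,v'\in V$, including $v=v'$. There is a constant $C=C(V)$ such that, for all independent $\lambda_1,\dots,\lambda_k$ with values in $V$ and for every $q$,
\[
C^{-1}\cE_2-CL\ \le\ r_q(\bl)\ \le\ C\,\cE_2+CL^C.
\]
Here $\cE_2$ is the maximum of $\cE(x,y)$ over $x,y\in V$ with $x\ge y$ and $x+y>2$, and is $0$ if there is no such pair.
\end{corollary}
\begin{proof}
If $x>\max V$, then $\cE(x,y)=0$. Otherwise, rounding $x$ and $y$ up to elements of $V$ leaves $\cE(x,y)$ unchanged. Thus the supremum defining $\cE_s$ may be taken over pairs in $V$. Choose $0<\eta\le1$ so that no sum of two elements of $V$ lies in $[2-\eta,2+\eta]$. Then $\cE_{2-\eta}=\cE_2=\cE_{2+\eta}$, and Theorems \ref{thm:lower} and \ref{thm:upper} apply.
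\end{proof}

We next specialize to two levels. The case $\beta=0$ is the scaled Bernoulli demand considered in \cite{AS}.

\begin{corollary}\label{cor:two}
Fix $0\le\beta<1<h$ with $h+\beta\ne2$, and let $0<\tau\le1$. Suppose that each object independently has demand $h$ with probability $\tau$, and demand $\beta$ otherwise. For all sufficiently large $k$ and every $q$,
\[
\frac{r_q(\bl)}{k}=
\begin{cases}
\Theta(\tau)&\text{if }h+\beta<2,\\
\Theta\bigl(\tau\ln(e/\tau)\bigr)&\text{if }h+\beta>2.
\end{cases}
\]
The implied constants depend only on $h$ and $\beta$. The required size of $k$ depends only on $h$, $\beta$ and $\tau$.
\end{corollary}
\begin{proof}
Apply Corollary \ref{cor:levels} with $V=\{\beta,h\}$, noting that $\cE(h,h)=k\tau$ and $\cE(h,\beta)=k\tau\ln(e/\tau)$.
\end{proof}

\begin{example}
Let $0<\tau\le\sigma\le1$. Suppose that each object independently has demand $3/2$ with probability $\tau$, demand $4/5$ with probability $\sigma-\tau$, and demand $0$ otherwise. Then $\cE_2=\cE(3/2,4/5)$, so for large $k$ the optimal overhead is $\Theta(\tau\ln(e\sigma/\tau))$. The objects of demand $4/5$ never overload their own servers. Nevertheless, they raise the optimal overhead by a factor of order $\ln(e\sigma/\tau)$. If their demand is lowered to $2/5$, the optimal overhead drops to $\Theta(\tau)$ for every $\sigma$.
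\end{example}

Theorem \ref{thm:count} also applies to the covering problem of \cite{Kazemi}, in which the target region is specified by an aggregate rate for every subset of objects. The following theorem treats aggregate rates given by a matroid.

\begin{theorem}\label{thm:matroid}
Consider a matroid on $[k]$ with rank function $\operatorname{rk}$ and family of independent sets $\mathcal I$. Let $h>2$, and put
\[
\mathcal P=\Bigl\{\bl\in\mathbb R_{\ge0}^k\ \Big|\ \sum_{i\in I}\lambda_i\le h\operatorname{rk}(I)\text{ for all }I\subseteq[k]\Bigr\}.
\]
For every $q$, the least redundancy $r$ of a generator matrix $G$ over $\F_q$ with $\mathcal P\subseteq\Lambda(G)$ satisfies
\[
\frac{\min\{1,h-2\}^2}{10}\,\ln|\mathcal I|\ \le\ r\ \le\ C h^2\ln|\mathcal I|,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By Edmonds' description of the matroid polytope \cite{Edmonds}, $\mathcal P$ is the convex hull of the vectors $h\one_I$ with $I\in\mathcal I$. Hence $\mathcal P\subseteq\Lambda(G)$ if and only if all these vectors are achievable. The lower bound is Theorem \ref{thm:count} with $\beta=0$ and $Y=[k]$.

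For the upper bound, store each object on its own server. Loops of the matroid are never requested. Partition the other objects into sets $A_1,A_2,\dots$, where each $A_m$ is a basis of the objects not yet used. Their sizes are nonincreasing. For $1\le j\le|A_1|$, let $\mu_j$ be the number of sets $A_m$ of size at least $j$.

By the augmentation axiom, an independent set of size $s-1$ can be extended by any one of at least $s$ elements of each $A_m$ with $|A_m|\ge2s-1$. This gives at least $s\mu_{2s-1}$ extensions. Build an independent set one element at a time, for $s=1,\dots,T$, where $T=\lceil|A_1|/2\rceil$. Each set arises in at most $T!$ orders, so $|\mathcal I|\ge\prod_{s=1}^T\mu_{2s-1}$. Since the $\mu_j$ are nonincreasing and every subset of $A_1$ is independent,
\begin{equation}\label{eq:matroid}
\sum_j\log_2\mu_j\le2\log_2|\mathcal I|,\qquad|A_1|\le\log_2|\mathcal I|.
\end{equation}

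Put $M_0=1$ and $M_\ell=2^{2^{\ell-1}}$ for $\ell\ge1$. Let $K_\ell$ be the union of the sets $A_m$ with $M_\ell\le m<M_{\ell+1}$. If $K_\ell$ is nonempty, it has rank $t_\ell=|A_{M_\ell}|$, and $|K_\ell|\le2^{2^\ell}t_\ell$. Apply Lemma \ref{lem:expander} to the objects of each nonempty $K_\ell$, with $t=t_\ell$ and $\varepsilon=1$. An independent set meets $K_\ell$ in at most $t_\ell$ objects, so every $h\one_I$ with $I\in\mathcal I$ is achievable. The redundancy is $O(h^2\sum_\ell2^\ell t_\ell)$, and \eqref{eq:matroid} gives
\[
\sum_\ell2^\ell t_\ell=\sum_{j=1}^{|A_1|}\ \sum_{\ell:\,M_\ell\le\mu_j}2^\ell\le\sum_{j=1}^{|A_1|}(1+4\log_2\mu_j)\le9\log_2|\mathcal I|.\qedhere
\]
\end{proof}

\section{Conclusion and future work}

We showed that, for fixed hot and background rates $h>1\ge\beta$ with $h+\beta>2$, the number of hot sets that a linear code can serve is at most exponential in its redundancy, whatever the field. Together with a construction based on nested block sums, this determines the redundancy needed for bounded independent demands in the sense of Remark \ref{rem:slack} and Corollary \ref{cor:levels}. In the setting of that corollary, large fields and non-systematic encoding save at most a constant factor and a polylogarithmic term.

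Several questions remain. We do not determine the overhead at the critical value $h+\beta=2$. Our constants are not optimized, and those in the upper bounds grow with the peak demand, so the construction does not settle the case of unbounded rates. The codes rely on random expanders and are not explicit. Finally, Theorem \ref{thm:count} applies to arbitrary families of hot sets. It would be interesting to know which correlated demands, and which target regions beyond those of Theorem \ref{thm:matroid}, admit codes that match it.

\end{document}
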